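# Learning random generalized depth three circuits beyond the partial derivative bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f=T_1+\dots+T_s$ with $T_i=g_i(\ell_{i1},\dots,\ell_{im})$, where each $g_i$ is homogeneous of degree $d$ and the $\ell_{ij}$ are linear forms in $n$ variables. The partial derivative method proves lower bounds for such circuits up to $s\approx(n/m)^{d/2}$, and the learning algorithm that Bhargava, Garg, Kayal and Saha derive from it cannot go further. We ask whether learning itself must stop there. For random circuits over the reals, it need not.

Fix $d\ge5$ and let $m=n^\mu\le n/2$, with $\mu$ bounded away from zero. We give a polynomial time algorithm that approximates the span of the linear forms of every $T_i$ when $s\le n^{d/(2+\mu)-3/2}$. If also $m\ge n^{2/(d-1)}$ and $s\le(n/m)^{d-1}/\mathrm{polylog}\,n$, it computes the $T_i$ to any precision. For $m\approx\sqrt n$, this raises the number of summands from $n^{d/4}$ to $n^{2d/5-3/2}$. For $\mu>(\sqrt5-1)/2$ and large $d$, it comes within a factor $\tilde O(n/m)$ of the counting limit for uniqueness. For $m=n/2$, it finds $n^{d/3-3/2}$ hidden subspaces, although a constant number of summands can already compute every polynomial.

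## 1 Introduction

Many average case algorithms for learning arithmetic circuits are built from lower bound proofs [KS19, GKS20, BGKS22]. One applies the linear operators of the proof to a sum $f=\sum_iT_i$ and splits the resulting vector space into the contributions of the summands. Such an algorithm works at best for as many summands as the proof can rule out.

For sums of powers of linear forms, this limitation appears to be essentially inherent. Decompositions are generically unique up to about $n^{d-1}$ summands, but polynomial time algorithms stop near $n^{d/2}$, even on random real inputs. There is evidence that the gap cannot be closed [Wei23].

Generalized depth three circuits have an additional parameter, the number $m$ of linear forms feeding each gate. Increasing it weakens the lower bound to $(n/m)^{d/2}$. *Does the number of summands that can be learned fall at the same rate?* We show that it falls much more slowly. For large $m$, the gap between uniqueness and efficient learning almost disappears.

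### 1.1 The model and our results

Fix $d\ge5$, $K\ge1$ and $\varepsilon>0$. A *random circuit* is an expression

$$f=T_1+\dots+T_s,\qquad T_i=g_i(\ell_{i1},\dots,\ell_{im}),$$

in which all coefficients of the degree $d$ forms $g_i$ and the linear forms $\ell_{ij}$ are drawn independently from one distribution on $[-K,K]$ with mean zero and variance one. After rescaling, this includes the uniform distribution on $\{-B,\dots,B\}$ for every $B\ge1$.

Let $A_i\in\mathbb R^{m\times n}$ have rows $\ell_{i1},\dots,\ell_{im}$. Let $W_i$ be its row space and $\Pi_i$ the orthogonal projector onto $W_i$. Our algorithms have black-box access to $f$, and we treat real arithmetic and singular value decompositions as exact.

**Theorem 1.1** (Learning the subspaces). *Let $k$ be odd with $3\le k\le d-2$. Suppose that $n^\varepsilon\le m\le n/2$ and*

$$s\le n^{-\varepsilon}\min\{n^{k-1},\ n^{(d-1)/2}m^{-k/2}\}.\tag{1}$$

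*There is a $\mathrm{poly}(n)$ time algorithm that, with probability $1-o(1)$ over the circuit, outputs rank $m$ orthogonal projectors $Q_1,\dots,Q_s$ such that, after relabelling,*

$$\|Q_i-\Pi_i\|_F\le n^{-\varepsilon/4}\|\Pi_i\|_F\quad\text{for every }i.$$

**Theorem 1.2** (Learning the summands). *There is a constant $C_*=C_*(d,K,\varepsilon)$ with the following property. Suppose, in addition, that*

$$m\ge n^{2/(d-1)}\qquad\text{and}\qquad s\le (n/m)^{d-1}/(\log n)^{C_*}.\tag{2}$$

*Then, with probability $1-o(1)$, all coefficients of all the $T_i$ can be computed to any additive error $\eta\in(0,1/2)$ in time $\mathrm{poly}(n)\log(1/\eta)$.*

Optimizing $k$ gives a simpler hypothesis.

**Corollary 1.** *Write $m=n^\mu$ and let $\varepsilon\le1/6$. Both theorems hold with (1) replaced by $s\le n^{d/(2+\mu)-3/2}$.*

The table gives the coefficient of $d$ in $\log_ns$ for large $d$.

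| $m$ | [BGKS22] | Partial derivative bound | Summands (Theorem 1.2) | Uniqueness limit | Subspaces (Theorem 1.1) |
|---|---|---|---|---|---|
| $\Theta(\sqrt n)$ | $1/4$ | $1/4$ | $2/5$ | $1/2$ | $2/5$ |
| $n^{2/3}$ | not covered | $1/6$ | $1/3$ | $1/3$ | $3/8$ |
| $n/2$ | not covered | $0$ | not covered | $0$ | $1/3$ |

**Remarks.**

1. If $s>(n/m)^d$, the linear map $(g_i)_i\mapsto f$ has a kernel, so the real decomposition is not unique even when the linear forms are known. We have $1/(2+\mu)>1-\mu$ exactly when $\mu>(\sqrt5-1)/2$. For every such fixed $\mu<1$ and all large $d$, Theorem 1.2 is therefore within a factor $\tilde O(n/m)$ of this limit.
2. The improvement begins at $d=5$. For $m=n^{4/5}$, we recover $n^{4/5-\varepsilon}$ summands, whereas the partial derivative bound is $(n/m)^2=n^{2/5}$.
3. When $m=n/2$, some $\binom{3d}{d}$ coordinate subspaces cover all monomials. Since spanning is an open condition, every $f$ has a circuit over almost every tuple of that many subspaces. Theorem 1.1 still finds the tuple that generated $f$.
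4. For integer coefficients, rounding gives the $T_i$ exactly.
5. We need real coefficients, random gates and fixed degree. Within its range of $s$, [BGKS22] also handles finite fields, structured gates and growing degree.

### 1.2 Techniques and proof overview

The algorithm of [BGKS22] needs the derivative space of $f$ to be the direct sum of those of the $T_i$. For generic gates, comparing dimensions shows that this forces $s\le(n/m)^{\lfloor d/2\rfloor}$. We use the inner products between derivatives, which remain informative after the direct sum fails.

Put $\xi_i(p,q)=(A_i^\top A_i)[p,q]/\sqrt m$. Let $x,y$ be tuples of $2h$ variable indices, and let $z$ range over tuples of $d-2h$ indices. Up to scaling and noise,

$$\sum_z\partial_x\partial_zf\cdot\partial_y\partial_zf\ \approx\ \sum_i\operatorname{per}\big(\xi_i(x_a,y_{a'})\big)_{a,a'}.$$

With rows $x$ and columns $y$, each summand can have rank of order $m^{2h}$. We instead put half of $x$ and half of $y$ in the row index. Each summand is then close to a matrix of *rank one*, so there is room for almost $n^{2h}$ summands, whatever $m$ is.

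Appending indices $p$ to $x$ and $q$ to $y$ multiplies the $i$th rank one term by $\xi_i(p,q)$. It also creates other large terms, which we project away. The result is a family of nearly commuting matrices whose joint eigenvalues reveal the matrices $A_i^\top A_i$.

These estimates have error far above $1/s$, so refining them takes care. We first improve each subspace separately, to accuracy about $\sqrt{m/n}$. At that accuracy, errors in different summands are almost orthogonal on the multilinear monomials, and a joint iteration converges geometrically.

**Comparison with previous works.** Contracting a random tensor with itself before a spectral step is familiar from [HSSS16, MSS16]. Regrouping indices to make a Kronecker product rank one is due to Van Loan and Pitsianis [VP93]. Our first refinement is higher order orthogonal iteration [DDV00], and two stage refinement appears for rank one summands in [AGJ14]. Our norm estimates use the method of [HP93, BLNH24].

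### 1.3 Related work

The closest work is [BGKS22], which learns this model for $n\ge(md)^2$ and $s\le n^{d/4}$. The noise-tolerant framework of [CGKMS24] also requires a direct sum. In tensor language, the model is the symmetric block term decomposition [DL08]. The algorithm of Kileel and Pereira [KP19] for it starts from the column space of a flattening, and so faces the same rank limit.

For $m=1$ and $d=3$, random real tensors can be decomposed up to rank about $n^{3/2}$ [MSS16], and algebraic methods gain a constant factor over ordinary flattenings [KMW24]. Recent work exceeds $n^{d/2}$ by polynomial factors in subexponential time [TD26]. Our sums of permanents are closely related to the power sums of quadratics studied in [BHKX22], but we observe them only through substantial noise. We know of no published polynomial time algorithm that exceeds $(n/m)^{d/2}$ by a factor $n^{\Omega(d)}$.

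### 1.4 Roadmap of the paper

Section 2 analyzes the algorithms under deterministic non-degeneracy conditions. Section 3 verifies these conditions for random circuits. Section 4 lists open problems, and Appendix A proves two random matrix estimates.

## 2 The learning algorithm and its analysis

Throughout, $n$ is large, constants depend only on $d,K,\varepsilon$, and

$$k=2h+1,\qquad\rho=m/n,\qquad P_i=A_i^\top A_i/n.$$

Unmarked norms are operator norms. Since $d$ is fixed, interpolation gives all coefficients of $f$.

**The matrices $H_{pq}$.** A *layout* assigns disjoint subsets of $[n]$ of size $b=\lfloor n/(3d)\rfloor$, called blocks, to the indices

$$x_1,\dots,x_{2h},\quad y_1,\dots,y_{2h},\quad z_{2h+1},\dots,z_d.$$

Each index ranges over its own block. Let $p\ne q$ lie outside the blocks, and put $x_{2h+1}=p$ and $y_{2h+1}=q$. For $e\in\{0,1\}$, set

$$k'=2h+e,\qquad r=d-k'\ge2,\qquad\Lambda=h!\,b^{2h+r}m^{r+k'/2}.$$

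Define a matrix with rows $(x_a,y_a)_{a\le h}$ and columns $(x_a,y_a)_{h<a\le2h}$ by the entries

$$M_e=\frac1\Lambda\sum_{z=(z_{k'+1},\dots,z_d)}\big(\partial_{x_1}\cdots\partial_{x_{k'}}\partial_zf\big)\big(\partial_{y_1}\cdots\partial_{y_{k'}}\partial_zf\big).$$

Let $H_{pq}$ be the symmetric part of $M_0^\top M_1M_0^\top M_0$.

Let $t=\lceil C_1\log n\rceil$ for a large constant $C_1$. For each pair $p<q$, fix a layout avoiding $p,q,1,\dots,2t$. The *signature* of summand $i$ is $\sigma_i=(\xi_i(2l-1,2l))_{l\le t}$.

**Tensors.** Let $F$ and $F_i$ be the tensors of order $d$ derivatives of $f$ and $T_i$, divided by $n^{d/2}m^{(d-1)/2}$. We call the $d$ tensor positions *legs*. A tensor used as a matrix is flattened to size $n\times n^{d-1}$ along its first leg.

Let $\mathcal M$ be the projector that zeroes all entries with a repeated index. For a rank $m$ orthogonal projector $Q$, put

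$$L_Q=I\otimes Q^{\otimes(d-1)},\qquad \operatorname{err}_i(Q)=\frac{\|(I-\Pi_i)Q\|_F}{\sqrt m}=\frac{\|(I-Q)\Pi_i\|_F}{\sqrt m}.$$

Note that $\operatorname{err}_i(Q)$ is at most both $\|Q-\Pi_i\|$ and $\|Q-\Pi_i\|_F/\sqrt m$.

### 2.1 Non-degeneracy conditions

Learning the subspaces uses two conditions.

1. For each of the fixed layouts there are orthonormal vectors $w_1,\dots,w_s$ such that, for all $p\ne q$ outside its blocks,
$$\Big\|H_{pq}-\sum_i\xi_i(p,q)w_iw_i^\top\Big\|\le n^{-\varepsilon/3}.$$
2. For every $i$, the entries of $A_i^\top A_i-mI$ are at most $\sqrt m\log n$ in absolute value, and the $m$ singular values of $A_i$ are $\Theta(\sqrt n)$. Moreover, some $\gamma\in\{\pm1\}^t$ satisfies
$$\langle\gamma,\sigma_i\rangle\ge2+\max\big(0,\ \max_{j\ne i}\langle\gamma,\sigma_j\rangle\big).$$

Learning the summands uses three more. They involve $\lambda=(\log n)^{C_2}$, for a large constant $C_2$, and $\delta=\lambda^2\sqrt\rho$. By (2), we may assume $\delta\le\lambda^{-2}$. Call a tensor *adapted to $i$* if it lies in a product $E_1\otimes\dots\otimes E_d$ in which all but at most one of the subspaces satisfy $\|(I-\Pi_i)|_{E_a}\|\le\lambda\delta$.

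3. Each $F_i$ has exactly $m$ nonzero singular values, all $\Theta(1)$. Its $n^2\times n^{d-2}$ flattening has norm at most $\lambda/\sqrt m$.
4. For every $i$ and every rank $m$ orthogonal projector $Q$,
$$\|L_Q(\mathcal MF-F_i)\|\le\lambda\big(\sqrt\rho+\operatorname{err}_i(Q)^2\big).$$
5. If $Z_i,Z_i'$ are adapted to $i$ and $\sum_i\|Z_i\|_F^2=\sum_i\|Z'_i\|_F^2=1$, then
$$\Big|\Big\langle\mathcal M\sum_iZ_i,\sum_iZ_i'\Big\rangle-\sum_i\langle Z_i,Z_i'\rangle\Big|\le\frac1{\log n}.$$

Write $\operatorname{top}(Y)$ for the projector onto the top $m$ left singular vectors of $Y$.

**Lemma 2.** *Let $Y^*$ have rank $m$, least nonzero singular value $\tau$, and column space projector $\Pi$. Then $\|\operatorname{top}(Y)-\Pi\|\le3\|Y-Y^*\|/\tau$, in both the operator and the Frobenius norm.*

*Proof.* Let $Q=\operatorname{top}(Y)$. By the Eckart–Young theorem, $\|(I-Q)Y\|\le\|Y-Y^*\|$. Hence $\tau\|(I-Q)\Pi\|\le\|(I-Q)Y^*\|\le2\|Y-Y^*\|$. Projectors of equal rank satisfy $\|Q-\Pi\|\le\sqrt2\|(I-Q)\Pi\|$. ∎

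### 2.2 Learning the subspaces

**Algorithm 1.** For each $\gamma\in\{\pm1\}^t$:

1. For each $p<q$, use the layout of $(p,q)$ to form $H_\gamma=\sum_l\gamma_lH_{2l-1,2l}$. If its two largest eigenvalues differ by less than $1$, discard $\gamma$. Otherwise take a top unit eigenvector $w$ and set $\hat\xi(p,q)=w^\top H_{pq}w$.
2. Discard $\gamma$ if the estimated signature $(\hat\xi(2l-1,2l))_l$ is within $\ell_1$ distance $1$ of one already kept.
3. Form the symmetric matrix $\hat P$ with diagonal entries $m/n$ and other entries $\sqrt m\,\hat\xi(p,q)/n$. Output $\operatorname{top}(\hat P)$.

**Theorem 2.1.** *Under Conditions 1 and 2, Algorithm 1 has the output described in Theorem 1.1.*

*Proof.* The matrix $H_\gamma$ is within $tn^{-\varepsilon/3}$ of $\sum_i\langle\gamma,\sigma_i\rangle w_iw_i^\top$. The latter has a kernel of dimension at least two, since $s=o(b^{2h})$.

Suppose $\gamma$ survives Step 1. By Weyl's inequality, the latter matrix has a top eigenvalue gap of at least $1/2$. Its top eigenvector is therefore $w_i$, where $i$ is the unique maximizer of $\langle\gamma,\sigma_i\rangle$. This $i$ does not depend on the layout. The Davis–Kahan theorem puts $w$ within $O(tn^{-\varepsilon/3})$ of $\pm w_i$. Since $\|H_{pq}\|=O(\log n)$,

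$$|\hat\xi(p,q)-\xi_i(p,q)|=O(n^{-\varepsilon/3}\log^2n)\quad\text{for all }p<q.$$

Thus $\|\hat P-P_i\|_F=O(\sqrt m\,n^{-\varepsilon/3}\log^2n)$, and Lemma 2 gives the required accuracy.

By Condition 2, every $i$ arises from some $\gamma$ that survives Step 1. The same condition gives $\|\sigma_i-\sigma_j\|_1\ge2$ for $i\ne j$. Hence Step 2 keeps exactly one estimate for each $i$. ∎

### 2.3 Learning the summands

**Algorithm 2.** Start with the output $Q_1,\dots,Q_s$ of Algorithm 1.

1. For each $i$, repeat $Q_i\leftarrow\operatorname{top}(L_{Q_i}\mathcal MF)$ for $\lceil\log_2n\rceil$ rounds.
2. Fix these $Q_i$. Put $L_i=L_{Q_i}$ and $Y_i=L_i\mathcal MF$, and let
$$\mathcal K_i=\{Y\in\operatorname{im}L_i:\ \|Y-L_i\mathcal MF\|\le\delta\}.$$
For $Y\in\mathcal K_i$, define $\Phi_i(Y)=(I\otimes J^{\otimes(d-1)})Y$, where $J=Y(Q_iY)^+$ and $+$ denotes the pseudoinverse.
3. For $O(\log(n/\eta))$ rounds, simultaneously replace each $Y_i$ by the point of $\mathcal K_i$ nearest in Frobenius norm to
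$$Y_i+L_i\mathcal M\Big(F-\sum_j\Phi_j(Y_j)\Big).\tag{3}$$
4. Output $\Phi_i(Y_i)$ as the estimate of $F_i$.

The nearest point in Step 3 is found by capping at $\delta$ the singular values of the difference from $L_i\mathcal MF$.

**Theorem 2.2.** *Under Conditions 1–5, Algorithm 2 determines every coefficient of every $T_i$ to within $\eta$.*

*Proof.* **The separate iterations.** Suppose $\operatorname{err}_i(Q)\le\lambda^{-2}$. Expand $F_i-L_QF_i$ as a telescoping sum of $d-1$ terms, each applying $(I-Q)\Pi_i$ to one leg. Contract the first leg with a unit vector. By symmetry and Condition 3, each term then has norm at most $\|(I-Q)\Pi_i\|_F\,\lambda/\sqrt m\le1/\lambda$.

So $L_QF_i$ has column space $W_i$ and $m$ singular values of size $\Theta(1)$. Lemma 2 and Condition 4 show that the next iterate $Q'$ satisfies

$$\|Q'-\Pi_i\|=O\big(\lambda\sqrt\rho+\lambda\operatorname{err}_i(Q)^2\big)\le\delta/2+\operatorname{err}_i(Q)/4.$$

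The hypothesis on $Q$ holds initially and is preserved. After Step 1, therefore, $\|Q_i-\Pi_i\|\le\delta$. Condition 4 now gives $Y_i^*:=L_iF_i\in\mathcal K_i$.

**The maps $\Phi_i$.** Drop the subscript on $Q_i$ and $Y_i^*$. Every $Y\in\mathcal K_i$ is within $2\delta$ of $Y^*$. Thus $\|(I-Q)Y\|=O(\delta)$, and $QY$ has $m$ singular values of size $\Theta(1)$. It follows that

$$QJ=Q,\qquad JQ=J,\qquad\|J-Q\|=O(\delta).$$

In particular, $L_i\Phi_i(Y)=Y$ and $\|(I-\Pi_i)|_{\operatorname{im}J}\|=O(\delta)$.

Let $J^*$ correspond to $Y^*$. Its image is $W_i$, on which $Q$ is injective. Since $QJ^*=Q$, the map $J^*Q$ is the identity on $W_i$. Hence $\Phi_i(Y^*)=F_i$.

We can write $J=YY^\top Q(QYY^\top Q)^{-1}$, with the inverse taken on $\operatorname{im}Q$. Every factor has bounded operator norm and is $O(1)$-Lipschitz in Frobenius norm. So $\|J-J^*\|_F=O(\|Y-Y^*\|_F)$. Now

$$F_i-\Phi_i(Y)=(I\otimes J^{\otimes(d-1)})(Y^*-Y)+\sum_{a=2}^d\big(I\otimes (J^*)^{\otimes(a-2)}\otimes(J^*-J)\otimes J^{\otimes(d-a)}\big)Y^*.\tag{4}$$

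All $d$ terms are adapted to $i$. The flattening of $Y^*$ along any single leg has norm $O(1)$, so each term has Frobenius norm $O(\|Y-Y^*\|_F)$.

**The joint iteration.** Put $D_i=F_i-\Phi_i(Y_i)$, so that $L_iD_i=Y_i^*-Y_i$. The difference between (3) and $Y_i^*$ is

$$R_i=L_i\Big(\mathcal M\sum_jD_j-D_i\Big),$$

which is adapted to $i$. Apply Condition 5 to each of the $d$ parts in (4):

$$\sum_i\|R_i\|_F^2=\Big\langle\mathcal M\sum_jD_j,\sum_iR_i\Big\rangle-\sum_i\langle D_i,R_i\rangle\le\frac{O(1)}{\log n}\Big(\sum_i\|Y_i-Y_i^*\|_F^2\Big)^{1/2}\Big(\sum_i\|R_i\|_F^2\Big)^{1/2}.$$

Projection onto the convex set $\mathcal K_i$ does not increase the distance to $Y_i^*$. Hence $\sum_i\|Y_i-Y_i^*\|_F^2$, initially at most $sn$, at least halves in each round. Equation (4) finishes the proof. ∎

*Proof of Theorems 1.1 and 1.2.* There are $2^t=\mathrm{poly}(n)$ sign vectors, and all matrices have polynomial size. Section 3 verifies the conditions of Theorems 2.1 and 2.2. ∎

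*Proof of Corollary 1.* Let $\kappa=d/(2+\mu)$, and let $k$ be the least odd integer with $k\ge\kappa-1/3$. Then $3\le k<\kappa+5/3\le d/2+5/3$, which for odd $k$ and $d\ge5$ gives $k\le d-2$. Both $k-1$ and

$$\frac{d-1-\mu k}{2}=\kappa-\frac12-\frac{\mu(k-\kappa)}2$$

are at least $\kappa-4/3$. So $s\le n^{\kappa-3/2}$ implies (1). ∎

## 3 Non-degeneracy of random circuits

Write $X\prec Y$ if $X\le(\log n)^{O(1)}Y$ with probability $1-n^{-\omega(1)}$. Polynomially many such bounds hold simultaneously. All matrices and families below have polynomial size.

Our main tool bounds matrices of the form

$$Y=\sum_\omega c(\omega)\,\zeta_1(\omega)\cdots\zeta_\nu(\omega)\,\mathbf e_{\omega_R}\mathbf e_{\omega_C}^\top.\tag{5}$$

Here $\omega$ is a tuple of $O(1)$ indices, each with its own range, and the subtuples $\omega_R,\omega_C$ label rows and columns. We require the following.

- The number $\nu$ and the deterministic weights $c(\omega)$ are $O(1)$.
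- Each factor $\zeta_l$ is either always $\zeta$ or always $\zeta^2-1$, where $\zeta$ is a coefficient of the circuit. This coefficient is specified by a fixed subset of the indices, in an $O(1)$-to-one manner.
- The $\nu$ coefficients are distinct whenever $c(\omega)\ne0$.

Divide the factors into left and right ones. An index is *left* if it occurs in $\omega_R$ or in a left factor, and *right* if it occurs in $\omega_C$ or in a right factor. Let $N_{\rm all}$, $N_{\rm none}$ and $N_{\rm both}$ be the products of the range sizes of all indices, of those on neither side, and of those on both sides.

**Lemma 3.** *$\|Y\|^2\prec\max N_{\rm all}N_{\rm none}/N_{\rm both}$, where the maximum is over all divisions of the factors.*

**Fact 4.** *If $Z_j$ are independent positive semidefinite matrices with $\|Z_j\|\prec L$ for a deterministic $L$, then $\|\sum_jZ_j\|\prec\|\sum_j\mathbb EZ_j\|+L$. The same holds for conditionally independent matrices, with conditional expectations.*

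This is the matrix Chernoff bound [Tro12, Theorem 1.1], applied after truncating at $L(\log n)^{O(1)}$.

**Lemma 5.** *Let $X_1,\dots,X_s$ be independent matrices and $\theta=O(1)$. Suppose that $\|X_i\|\prec1$, that $\|\sum_i\mathbb EX_iX_i^\top\|=O(\theta^2)$, and that $\|X_i^\top X_j\|\prec\theta$ for $i\ne j$. Then the block matrix $(X_i^\top X_j)_{i,j}$, with its diagonal blocks replaced by zero, has norm $\prec\theta$.*

Both lemmas are proved in Appendix A. We suppress constant factors when counting indices.

### 3.1 Non-degeneracy of random circuits: Condition 1

**Lemma 6.** *Let $M_e^*$ have entries $\frac1{h!\,b^{2h}}\sum_i\operatorname{per}(\xi_i(x_a,y_{a'}))_{a,a'\le k'}$. Then $\|M_e-M_e^*\|^2\prec n^{-\varepsilon}$.*

*Proof.* For $\alpha\in[m]^d$, let $G_i[\alpha]=\partial_\alpha g_i$. This is a bounded multiple of a coefficient of $g_i$, and the multiple is $1$ if $\alpha$ has distinct entries. The entries of $\Lambda M_e$ are

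$$\sum_{i,j,\alpha,\beta,z}G_i[\alpha]G_j[\beta]\prod_{a\le k'}A_i[\alpha_a,x_a]A_j[\beta_a,y_a]\prod_{a>k'}A_i[\alpha_a,z_a]A_j[\beta_a,z_a].$$

We split this into $O(1)$ sums of the form (5). For each, we divide the bound of Lemma 3 by $\Lambda^2\asymp n^{4h+2r}m^{2r+k'}$.

**Case 1: $i\ne j$.** Here $N_{\rm none}=1$ and $N_{\rm all}/\Lambda^2=s^2m^{k'}n^{-r}$.

If $i$ is on only one side, all its factors are on that side, so $h$ of the indices $x_a$ are on both sides. If $i$ is on both sides, say that $G_i[\alpha]$ is left. For each of the $h$ column indices $x_a$, the factor $A_i[\alpha_a,x_a]$ then puts either $x_a$ or $\alpha_a$ on both sides. The same reasoning applies to $j$. Hence $N_{\rm both}\ge\min(n^h,sm^h)^2$. By (1), the normalized bound is at most

$$s^2m^{k'}n^{-(d-e)}+m^en^{-r}=O(n^{-\varepsilon}).$$

In the remaining cases $i=j$. For each $a>k'$, use the splitting

$$A_i[\alpha_a,z_a]A_i[\beta_a,z_a]=1_{\alpha_a\ne\beta_a}A_i[\alpha_a,z_a]A_i[\beta_a,z_a]+1_{\alpha_a=\beta_a}\big(A_i[\alpha_a,z_a]^2-1\big)+1_{\alpha_a=\beta_a}.\tag{6}$$

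The last two choices merge two indices. Let $g\le r$ count the legs on which we take the last choice. Their indices $z_a$ occur in no factor.

**Case 2: $i=j$, and $\alpha,\beta$ give different monomials.** Here $N_{\rm all}\le sm^{2d-g}n^{4h+r}$ and $N_{\rm none}\le n^g$. The argument of Case 1 gives $N_{\rm both}\ge\min(n^{2h},sm^{2h})$. Since $m\le n$, the normalized bound is at most

$$\frac{sm^{k'-r}}{N_{\rm both}}\le\frac{sm^{2k-d}}{n^{k-1}}+\frac1m.$$

If $2k\le d$, the first term is at most $n^{-\varepsilon}$ by (1). If $2k\ge d+1$, the other half of (1) bounds it by

$$n^{-\varepsilon}n^{(d+1)/2-k}m^{3k/2-d}\le n^{-\varepsilon}m^{(k+1-d)/2}\le n^{-\varepsilon}.$$

**Case 3: $i=j$, and the monomials agree.** Split by the pattern of equalities in $(\alpha,\beta)$, leaving $v\le d$ indices with range $[m]$. Write the squared gate coefficient as $(\zeta^2-1)+1$. Always $N_{\rm both}\ge\min(s,n^{2h})=s$.

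If the factor $\zeta^2-1$ is present, then $N_{\rm none}\le n^g$, and the normalized bound is at most $m^{-r}$. Otherwise, at most $g$ of the $v$ indices occur in no factor. Then $N_{\rm none}\le(mn)^g$, and the bound is

$$m^{v-d}(mn)^{g-r}.$$

This is at most $1/m$ unless $v=d$ and $g=r$. Those remaining terms sum to

$$b^r\sum_i\sum_{\pi\in S_{k'}}\ \sum_{\alpha\in[m]^d\text{ distinct}}\ \prod_{a\le k'}A_i[\alpha_a,x_a]A_i[\alpha_a,y_{\pi(a)}].$$

Removing the distinctness requirement adds terms with $v<d$, which obey the same bound. It turns the sum into $\Lambda M_e^*$. ∎

Define vectors indexed by the rows of $M_e$ as follows. Let

$$u_i=(h!)^{-1/2}b^{-h}\operatorname{per}(\xi_i(x_a,y_{a'}))_{a,a'\le h}.$$

Define $u_i'$ with the same normalization, using the permanent on $(x_1,\dots,x_h,p)$ and $(y_1,\dots,y_h,q)$, but omitting the terms that match $p$ with $q$. Let $U,U'$ have columns $u_i,u_i'$. Define $V,V'$ in the same way from the column indices. Put $\Xi=\operatorname{diag}(\xi_i(p,q))$.

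**Lemma 7.** *Up to errors of norm $\prec n^{-\varepsilon/2}$,*

$$M_0=UV^\top,\qquad M_1=U\Xi V^\top+U'V^\top+UV'^\top.$$

*Proof.* The displayed expressions collect exactly the terms of $M_e^*$ whose permutation never matches a row index with a column index.

Fix any other permutation and apply Lemma 3. The normalized bound is $s/N_{\rm both}$. If $i$ is on only one side, then $N_{\rm both}\ge n^{2h}$. Otherwise, take a matched pair $x_a,y_{\pi(a)}$ consisting of a row index and a column index. One of $x_a,\alpha_a,y_{\pi(a)}$ is on both sides, so $N_{\rm both}\ge sm$. The bound is thus at most $s/n^{2h}+1/m\le2n^{-\varepsilon}$. ∎

**Lemma 8.** *We have $\|U'\|\prec1$ and $\|U^\top U-I\|+\|U^\top U'\|\prec n^{-\varepsilon/2}$. The same holds for $V,V'$.*

*Proof.* Apply Lemma 5 to $X_i=[u_i\ \ u_i']$, with $\theta=n^{-\varepsilon/2}$. By Hoeffding's inequality the $\xi_i$ are uniformly subgaussian, so $\|X_i\|\prec1$.

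In the product of two different entries of $u_i$, or of $u_i'$, some column of $A_i$ occurs linearly. Hence $\mathbb EX_iX_i^\top$ is diagonal, with entries $O(n^{-2h})$. For $i\ne j$, Lemma 3 with no row or column indices gives $\|X_i^\top X_j\|\prec n^{-h}$. Lemma 5 therefore controls all inner products between different summands.

It remains to estimate $\langle u_i,u_i\rangle$ and $\langle u_i,u_i'\rangle$. Put $e=0$ for the first and $e=1$ for the second. Fix a matching in each permanent. The resulting sum has $2h+e$ indices in $[m]$, and each of its $2h$ block indices occurs in two factors. Split these pairs as in (6), with $g$ choices of the last type.

Suppose that $v$ indices in $[m]$ remain after merging, and that $v_0$ of them occur in no factor. Each of the latter comes from at least two original indices, so $v+v_0\le2h+e$. Lemma 3 bounds the square of the normalized term by

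$$n^{g-2h}m^{v+v_0-2h-e}.$$

This is at most $1/m$ unless $g=2h$ and $v+v_0=2h+e$. For $e=1$ this cannot happen, since the index attached to $p$ is merged with another and retains a factor. For $e=0$ it happens exactly when the two matchings agree. Those terms are deterministic and sum to $1$. ∎

By Lemmas 7 and 8, $\|H_{pq}-V\Xi V^\top\|\prec n^{-\varepsilon/2}$. Taking the $w_i$ to be the columns of $V(V^\top V)^{-1/2}$ proves Condition 1.

### 3.2 Non-degeneracy of random circuits: Conditions 2 and 3

The entry bounds in Condition 2 follow from Hoeffding's inequality. Since $m\le n/2$, all singular values of $A_i$ are $\Theta(\sqrt n)$ except with probability $e^{-\Omega(n)}$ [RV09]. Let $\chi_i$ be the indicator of this event. When $\chi_i=1$, we have $\Pi_i\preceq O(1)P_i$ and $P_i\preceq O(1)\Pi_i$.

The signature coordinates are independent and subgaussian, with mean zero and variance one. Their fourth moments are bounded, so Hölder's inequality gives $\mathbb E|\xi_i(p,q)|\ge c$ for a constant $c>0$. Take $\gamma$ to be the sign vector of $\sigma_i$. For each $j\ne i$, except with probability $e^{-\Omega(t)}$,

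$$\langle\gamma,\sigma_i\rangle\ge3ct/4\qquad\text{and}\qquad\langle\gamma,\sigma_j\rangle\le ct/4.$$

For large $C_1$, a union bound proves Condition 2.

For Condition 3, write $F_i=m^{-(d-1)/2}(A_i^\top/\sqrt n)^{\otimes d}G_i$. The mean of $G_iG_i^\top$ is $m^{d-1}(1+O(1/m))I$. By Lemma 3, each entry deviates from its mean by $\prec m^{(d-1)/2}$. Since $d\ge5$,

$$\|m^{1-d}G_iG_i^\top-I\|\prec1/m.$$

Lemma 3 also bounds the $m^2\times m^{d-2}$ flattening of $G_i$ by $\prec m^{(d-2)/2}$. These estimates give Condition 3.

### 3.3 Non-degeneracy of random circuits: Conditions 4 and 5

We now assume (2). For $S\subseteq[d]$, let $\Pi_{i,S}$ apply $I-\Pi_i$ on the legs in $S$ and $\Pi_i$ on the other legs.

**Lemma 9.**

- *(a) $\|\Pi_i\Pi_j\|\prec\sqrt\rho$ for $i\ne j$.*
- *(b) $\|(I-\mathcal M)\Pi_{i,S}\|\prec\sqrt\rho$ for $|S|\le1$.*
- *(c) $\|\mathbb E\,\chi_i\mathcal M\Pi_{i,S}\mathcal M\|=O(\rho^{d-|S|})$ for all $S$.*

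*Proof.* Lemma 3 gives $\|A_iA_j^\top\|^2\prec mn$, which proves (a).

For (b), $I-\mathcal M$ is dominated by the sum of the projectors that force two specified legs to have equal indices. One of those two legs is outside $S$. The product of such a projector with $\Pi_{i,S}$ therefore has norm at most $\max_p\|\Pi_i\mathbf e_p\|$. This is $O(\sqrt\rho)$ when $\chi_i=1$, because $P_i[p,p]\le K^2\rho$.

For (c), put $l=d-|S|$. It suffices to bound the restriction of $\mathbb EP_i^{\otimes l}$ to tuples with distinct entries. Its $(x,y)$ entry vanishes unless $y$ is a permutation of $x$, since otherwise some column of $A_i$ occurs linearly. For a permutation with $j$ cycles, the entry is $m^j/n^l\le\rho^l$. Every row and column has at most $l!$ nonzero entries. ∎

**Lemma 10.** *Condition 4 holds with probability $1-o(1)$.*

*Proof.* Fix $i$ and put

$$\Sigma=\sum_{j\ne i}\mathcal M\Pi_j^{\otimes d}\mathcal M+(I-\mathcal M)\Pi_i^{\otimes d}(I-\mathcal M).$$

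Since $s\rho^d\le\rho$, Fact 4 and Lemma 9(c) give $\|\Sigma\|\prec1$. Let $\Pi'$ apply $\Pi_i$ on a single leg. By Lemma 9(a) and (b), $\|\Pi'\mathcal M\Pi_j^{\otimes d}\|\prec\sqrt\rho$ for $j\ne i$. Conditioning on $A_i$ and applying Fact 4 again gives $\|\Pi'\Sigma\Pi'\|\prec\rho$.

Fix linear forms satisfying these bounds and Condition 2. Then $\mathcal MF-F_i=\mathcal A\mathbf c$, where $\mathbf c$ lists all gate coefficients and $\mathcal A\mathcal A^\top\preceq O(m^{1-d})\Sigma$.

Fix a unit vector $w$ and a projector $Q$, and let $\mathcal B=(w^\top\otimes Q^{\otimes(d-1)})\mathcal A$. Then $\|\mathcal B\|^2\prec m^{1-d}$. Also

$$Q\preceq2\Pi_i+2R,\qquad R=(I-\Pi_i)Q(I-\Pi_i),\qquad\operatorname{tr}R=m\operatorname{err}_i(Q)^2\le m.$$

Expand $ww^\top\otimes(\Pi_i+R)^{\otimes(d-1)}$. Each term containing $\Pi_i$ has trace at most $m^{d-1}$ and is supported on the image of some $\Pi'$. The remaining term has trace $(\operatorname{tr}R)^{d-1}$. Pairing with $\Sigma$ gives, uniformly in $w$ and $Q$,

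$$\|\mathcal B\|_F^2\prec\rho+\operatorname{err}_i(Q)^{2(d-1)}.$$

By [RV13, Theorem 2.1], $\|\mathcal B\mathbf c\|\le\|\mathcal B\|_F+u\|\mathcal B\|$ except with probability $2e^{-\Omega(u^2)}$. The pairs $(w,Q)$ have a net of any fixed inverse polynomial mesh with $e^{O(mn\log n)}$ points. Take $u^2$ to be a large multiple of $mn\log n$. By (2),

$$u^2\|\mathcal B\|^2\prec nm^{2-d}\le\rho.$$

A union bound proves the condition on the net. Both sides are $\mathrm{poly}(n)$-Lipschitz in $(w,Q)$, so it extends to all pairs. ∎

This proof used only $s\rho^{d-1}\le1$ and the lower bound on $m$. We can therefore fix $C_2$ now, before choosing $C_*$.

**Lemma 11.** *For large enough $C_*$, Condition 5 holds with probability $1-o(1)$.*

*Proof.* Put $\theta^2=\rho+s\rho^{d-1}$. The bounds below come from operator norms, so they hold for all adapted tensors simultaneously.

For $|S|\ge2$, adaptedness gives $\|\Pi_{i,S}Z_i\|_F\le(\lambda^3\sqrt\rho)^{|S|-1}\|Z_i\|_F$. By Fact 4 and Lemma 9(c),

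$$\Big\|\mathcal M\sum_i\Pi_{i,S}Z_i\Big\|_F^2\le\Big\|\sum_i\mathcal M\Pi_{i,S}\mathcal M\Big\|\sum_i\|\Pi_{i,S}Z_i\|_F^2\prec(1+s\rho^{d-|S|})\rho^{|S|-1}\le\theta^2.\tag{7}$$

Let $\Gamma_i=\sum_{|S|\le1}\Pi_{i,S}$. Two sets of size at most one miss a common leg, so Lemma 9(a) gives $\|\Gamma_i\Gamma_j\|\prec\sqrt\rho$ for $i\ne j$. Together with parts (b) and (c), this shows that the matrices $X_i=\chi_i\mathcal M\Gamma_i$ satisfy Lemma 5. Hence, up to errors $\prec\theta$,

$$\Big\langle\mathcal M\sum_i\Gamma_iZ_i,\sum_i\Gamma_iZ_i'\Big\rangle=\sum_i\langle\mathcal M\Gamma_iZ_i,\Gamma_iZ_i'\rangle=\sum_i\langle Z_i,Z_i'\rangle.$$

The second step uses Lemma 9(b) and adaptedness. Taking $Z_i'=Z_i$ also gives $\|\mathcal M\sum_i\Gamma_iZ_i\|_F\prec1$, and likewise for the $Z_i'$.

Restoring the terms bounded in (7), we find that the left side of Condition 5 is $\prec\theta$. By (2), $\theta^2\le2(\log n)^{-C_*/(d-1)}$. A large $C_*$ finishes the proof. ∎

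## 4 Conclusion and open problems

Random real generalized depth three circuits can be learned with $n^{\Omega(d)}$ times more summands than the partial derivative bound allows. Their subspaces can be estimated even after the decomposition stops being unique. Three questions remain.

1. **The exponent.** Is $1/(2+\mu)$ the best possible coefficient of $d$ for learning the subspaces in polynomial time? It balances the two constraints in (1), but we prove no matching lower bound.
2. **Structured gates.** Which explicit gates, such as iterated matrix multiplication of growing width, allow a similar gain?
3. **Finite fields.** Our method depends on the sizes of real numbers. Can a polynomial time algorithm over large finite fields recover $(n/m)^{(1/2+c)d}$ summands for some $c>0$?

## A Random matrix estimates

Lemma 3 is a high probability version of the bound for chaoses of combinatorial type in [BLNH24]. We include a proof covering the weights and centered squares used here.

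*Proof of Lemma 3.* The case $\nu=0$ is the final step below. Otherwise, colour each circuit coefficient independently and uniformly with one of $\nu$ colours. Keep the terms of (5) in which the $l$th coefficient has colour $l$ for every $l$. By distinctness, $Y$ is $\nu^\nu$ times the average of the resulting matrices. It suffices to bound moments for a fixed colouring, under which the factors use independent families.

Let $\ell$ be an even integer of order $\log^2n$, and let $\|\cdot\|_\ell$ be the Schatten norm. For independent, bounded, centered variables $\psi_j$, the noncommutative Khintchine inequality [Pis03, §9.8], with symmetrization, gives

$$\Big(\mathbb E\Big\|\sum_j\psi_jB_j\Big\|_\ell^\ell\Big)^{1/\ell}\le O(\sqrt\ell)\Big(\Big\|\sum_j\mathbf e_j\otimes B_j\Big\|_\ell+\Big\|\sum_j\mathbf e_j^\top\otimes B_j\Big\|_\ell\Big).$$

Apply this to the families one at a time. At a total cost of $O(\ell^{\nu/2})$, we obtain one deterministic matrix for each division of the factors. Its rows are labelled by $\omega_R$ and the left coefficients, and its columns by $\omega_C$ and the right coefficients.

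A row label determines the left indices up to $O(1)$ choices. Each absolute row sum is therefore at most a constant times the product of the range sizes of the indices that are not left. The corresponding bound holds for columns. The squared operator norm is at most the product of these two bounds, which is $O(N_{\rm all}N_{\rm none}/N_{\rm both})$.

In polynomial dimension, $\|\cdot\|_\ell$ is within a constant factor of the operator norm. Markov's inequality now gives the claim, with failure probability $e^{-\ell}$. ∎

*Proof of Lemma 5.* For $I\subseteq[s]$, let $X_I$ be the horizontal concatenation of the $X_i$ with $i\in I$. Fact 4 gives $\|X_I\|^2\prec1$. For $j\notin I$, conditioning on $X_j$ gives

$$\|X_j^\top X_I\|^2=\Big\|\sum_{i\in I}X_j^\top X_iX_i^\top X_j\Big\|\prec\theta^2.$$

If $I'$ is disjoint from $I$, conditioning on $X_I$ and applying Fact 4 once more gives $\|X_I^\top X_{I'}\|^2\prec\theta^2$.

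Finally, bisect $[s]$ recursively. The pairs first separated at a given level form a block diagonal matrix of norm $\prec\theta$. There are $O(\log n)$ levels. ∎
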